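# The Approximation Threshold of Weighted Nuclear Norm Minimization for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted nuclear norm $\sum_i w_i\sigma_i(X)$ is generally nonconvex, yet Gu et al. showed that its proximal problem can be solved globally for every ordering of the weights. We determine how much of this tractability survives in their matrix completion model. For every fixed non-negative weight sequence with a positive finite limit $w_\infty$, we give an explicit threshold $\gamma(w)$. When $w_1>0$, a polynomial-time algorithm approximates the optimum within $\gamma(w)+\varepsilon$ for every fixed $\varepsilon>0$. Under the Unique Games Conjecture, a proof of which was announced in 2026, every constant factor below $\gamma(w)$ is NP-hard. For non-descending weights, $\gamma(w)=w_\infty/w_1$, which is the factor obtained by ignoring the weights and minimizing the ordinary nuclear norm. The threshold is infinite for truncated nuclear norms, and it equals one exactly when no weight lies below the limit.

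**Keywords** Weighted nuclear norm · Matrix completion · Hardness of approximation

## 1 Introduction

Matrix completion asks for a low rank matrix that agrees with a set of observed entries. Nuclear norm minimization (NNM) replaces the rank by the convex function $\|X\|_*=\sum_i\sigma_i(X)$, where $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values (Candès and Recht 2009). Since large singular values often carry the signal, Gu et al. (2017) developed weighted nuclear norm minimization (WNNM), based on

$$\|X\|_{w,*}=\sum_i w_i\sigma_i(X),\qquad w_i\ge0. \tag{1}$$

Their main theorem reduces the proximal problem $\min_X\|Y-X\|_F^2+\|X\|_{w,*}$ to a convex quadratic program, whatever the order of the weights. They then use this solver for the matrix completion model (WNNM-MC)

$$\mathrm{OPT}=\inf\{\|X\|_{w,*}: X_{ij}=Y_{ij}\text{ for all }(i,j)\in\Omega\}, \tag{2}$$

and for the robust PCA model (WNNM-RPCA)

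$$\min_X\ \|Y-X\|_1+\|X\|_{w,*}. \tag{3}$$

The guarantees for these two models are much weaker. For non-descending weights, the constraint residual and the difference between successive iterates tend to zero. No bound is given on the objective value reached.

There is an obvious benchmark for such a bound. If $0<w_1\le w_2\le\cdots\le w_\infty$, then

$$w_1\|X\|_*\le\|X\|_{w,*}\le w_\infty\|X\|_*, \tag{4}$$

so NNM solves (2) within the factor $w_\infty/w_1$. One might expect an algorithm that uses the weights, and has an exact proximal operator, to guarantee more. We show that no polynomial-time algorithm does, assuming the Unique Games Conjecture (UGC) and P $\ne$ NP.

We make three contributions. First, for every fixed weight sequence with a positive finite limit, we determine the approximation threshold of (2), with the lower bound under the UGC. Second, we obtain that lower bound from a result that does not involve weights. Under the UGC, it is NP-hard to distinguish data that a rank-one matrix explains almost completely in nuclear norm from data for which every bounded rank leaves a large residual. Third, we give an algorithm that approaches the threshold whenever it is finite. For some non-monotone weights, its guarantee is far better than any obtained by comparing (1) with a convex function.

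Section 2 reviews earlier work. Section 3 states the results, Sect. 4 discusses examples and limitations, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Related Work

Work on (1) has mostly concerned proximal operators and iterative solvers. Chen et al. (2013) showed that (1) is convex exactly when the weights are non-ascending, and solved the proximal problem for non-descending weights. Gu et al. (2017) treated arbitrary orders. The truncated nuclear norm (Zhang et al. 2012; Oh et al. 2013) is the case $w=(0,\dots,0,1,1,\dots)$. Lu et al. (2014) analyzed reweighted solvers for concave penalties. These results give no approximation ratio for (2).

Known lower bounds mostly concern rank constraints. Peeters (1996) proved that rank-three completion is NP-hard. Hence it is NP-hard to decide whether a truncated nuclear norm with three zero weights attains the value zero. Gillis and Glineur (2011) proved NP-hardness of rank-one least-squares approximation with missing data, at high accuracy. Hardt et al. (2014) obtained a gap between rank three and any constant rank, for completions with bounded entries and under coloring conjectures. Chawin and Haviv (2025) proved NP-hard rank gaps, starting from a sufficiently large constant rank, for bounded or positive semidefinite completions. Guruswami et al. (2026) studied rank gaps for linear spaces of matrices over finite fields.

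A rank gap does not determine the threshold of (2). For that, almost all of the nuclear norm must lie in the first singular value on one side of the gap, and beyond any fixed number of singular values on the other. To our knowledge, neither this gap nor a tight approximation ratio for a nonconvex weighted nuclear norm with positive weights was known.

Our reduction starts from Unique Games (Khot 2002), in the form due to Khot and Regev (2008). A recent preprint (OpenAI 2026) presents a proof of the conjecture. We keep it as an explicit hypothesis, and with that proof all our hardness statements become plain NP-hardness.

Several of our techniques are borrowed. The long code construction is modeled on the almost-coloring reductions of Dinur et al. (2009) and Bansal and Khot (2009). Large rectangles of constant sign in low rank matrices are due to Alon et al. (2005), and we derive the version we need from a theorem of Forster (2002). Our algorithm uses an energy increment argument in the spirit of Frieze and Kannan (1999).

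## 3 Approximability of Weighted Nuclear Norm Minimization

We call a non-negative sequence $w=(w_1,w_2,\dots)$ *admissible* if it converges to a limit $w_\infty\in(0,\infty)$. Every bounded, nonzero, non-descending weight sequence is admissible. The sequence is fixed, and the input consists of the dimensions, the set $\Omega$ and the rational observed entries. Singular values beyond the size of a matrix are zero. A *completion* is a feasible matrix in (2).

### 3.1 The Threshold for Matrix Completion

A *unique game* is a bipartite multigraph $(\mathcal U,\mathcal V,\mathcal E)$ with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labeling $\Lambda:\mathcal U\cup\mathcal V\to[R]$ satisfies an edge $e$ from $u$ to $v$ if $\Lambda(v)=\pi_e(\Lambda(u))$. We use the following equivalent form of the conjecture (Khot and Regev 2008).

**UGC** *For every $\zeta>0$ there is an $R$ such that, for unique games in which all vertices of $\mathcal U$ have the same degree, it is NP-hard to distinguish:*

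- *YES: some labeling satisfies every edge at each of at least $(1-\zeta)|\mathcal U|$ vertices of $\mathcal U$.*
- *NO: every labeling satisfies at most $\zeta|\mathcal E|$ edges.*

Put $W_k=w_1+\dots+w_k$ and $W_0=0$, and define

$$\gamma(w)=\sup_{k\ge1}\ \max_{0\le j\le k}\ \frac{W_j+(k-j)w_\infty}{W_k}, \tag{5}$$

with $\gamma(w)=\infty$ if $w_1=0$. The denominator is the cost of $k$ unit singular values. The numerator is the cost when $j$ of them are kept and the others are dispersed into many tiny singular values, which are charged at the rate $w_\infty$.

**Theorem 1** *Let $w$ be admissible.*

1. *If $w_1>0$, then $\gamma(w)<\infty$, and for every fixed $\varepsilon>0$ a deterministic polynomial-time algorithm finds a completion of cost at most $(\gamma(w)+\varepsilon)\mathrm{OPT}$.*
2. *Assume the UGC. For every constant $1\le\alpha<\gamma(w)$, given an instance of (2) and a number $b>0$, it is NP-hard to distinguish $\mathrm{OPT}\le b$ from $\mathrm{OPT}>\alpha b$.*

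Appendix 6.1 derives this theorem from Theorems 2 and 3 below. The following special cases are verified in Appendix 6.2.

**Corollary 1** *Assume the UGC and P $\ne$ NP, and let $w$ be admissible.*

1. *If $w$ is non-descending and $w_1>0$, the best polynomial-time approximation factor for (2) is $w_\infty/w_1$, the factor given by NNM (up to the accuracy of the convex solver).*
2. *If $w_1=0$, no constant factor is achievable in polynomial time.*
3. *Problem (2) can be approximated in polynomial time within every constant factor above one if and only if $w_i\ge w_\infty$ for all $i$.*

### 3.2 Hardness of Nearly Rank-One Completion

The lower bound rests on the following gap.

**Theorem 2** *Assume the UGC. For every integer $r\ge1$ and every $\varepsilon\in(0,1/2)$, given an $n\times n$ partial matrix with observed entries $\pm1$, it is NP-hard to distinguish:*

- *YES: there are a completion $X$ and vectors $s,s'\in\{\pm1\}^n$ with $\|X-ss'^T\|_*\le\varepsilon n$.*
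- *NO: every real completion $X$ satisfies $\sum_{i>r}\sigma_i(X)\ge(1-\varepsilon)n$.*

Both sides are essentially optimal. With error zero, the YES case could be recognized by propagating signs. Since $\|ss'^T\|_*=n$, a bound above $(1+\varepsilon)n$ in the NO case would let NNM separate the two cases.

The proof, in Appendix 6.3, has two obstacles to overcome. A long code reduction leaves a small fraction of exceptional rows in the YES case, and a few rows can carry a very large nuclear norm. We therefore solve a convex program inside the reduction and use it to discard some observations. The remaining ones have a completion of bounded factorization norm, which makes the exceptional rows cheap. In the NO case, the leading singular values of $X$ may be arbitrarily large, so we decode a labeling using only the signs of its low rank part.

### 3.3 A Matching Algorithm

Divide the objective by $w_\infty$, so that $w_\infty=1$. Both (2) and (3) then minimize $F(X)=\ell(X)+\|X\|_{w,*}$ over an affine space $\mathcal A$, where $\ell$ is zero or a multiple of $\|Y-X\|_1$. Define the convex function

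$$g(X)=\ell(X)+\|X\|_*.$$

Suppose the data are scaled so that an optimum has $g$ slightly below one. Algorithm 1 looks for a matrix with $g\le1$ none of whose singular values is much larger than the corresponding one of the optimum. Given a rational $\theta>0$, let $p=\lceil\theta^{-2}\rceil$. Let $\mathcal N$ be a finite set of rational $p\times p$ matrices that comes within Frobenius distance $\theta$ of every matrix of Frobenius norm at most one.

> **Algorithm 1** Candidate search
>
> **Input:** $\mathcal A$, $g$, $\theta$.
>
> Start from $\mathcal K=\{Z\in\mathcal A:g(Z)\le1\}$ at depth $0$. For each set $\mathcal K$ at depth less than $p$:
>
> 1. Find $X\in\mathcal K$ within Frobenius distance $\theta$ of the point of $\mathcal K$ of least Frobenius norm, and record $X$. Abandon the branch if the solver finds no feasible point.
> 2. From an SVD of $X$, compute $U,V$ with $p$ columns and spectral norm at most one, such that $\|X-UU^TXVV^T\|_F\le2\theta$.
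> 3. For each $M\in\mathcal N$, create the child $\{Z\in\mathcal K:\|U^TZV-M\|_F\le2\theta\}$.
>
> **Output:** All recorded matrices.

**Theorem 3** *Let $w$ be admissible with $w_1>0$, and fix $\varepsilon>0$. Run Algorithm 1 with a sufficiently small constant $\theta$ on a constant number of rescalings of the data, and keep the best candidate. This is a polynomial-time $(\gamma(w)+\varepsilon)$-approximation for both WNNM-MC and WNNM-RPCA.*

The proof is in Appendix 6.4. The number of convex programs depends only on $w$ and $\varepsilon$, but it is very large. The algorithm serves to locate the threshold and is not proposed as a practical solver.

### 3.4 Automatically Chosen Weights

Gu et al. (2017) also set the weights by the rule $w_i=C/(\sigma_i(X)+\varepsilon_0)$. Up to the constant $C$, these are the derivatives of the penalty

$$\Phi(X)=\sum_i\log\bigl(1+\sigma_i(X)/\varepsilon_0\bigr),$$

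which we normalize by $\Phi(0)=0$. Theorem 2 applies to this penalty as well (Appendix 6.5).

**Corollary 2** *Assume the UGC. For every fixed rational $\varepsilon_0>0$, it is NP-hard to approximate the minimum of $\Phi$ over all completions within any constant factor.*

## 4 Discussions

Table 1 evaluates (5) for several weight sequences.

**Table 1** Thresholds for admissible weights ($\kappa>1$)

| Weights | Convex | $\gamma(w)$ |
|---|---|---|
| Non-ascending | Yes | $1$ |
| $(1,\kappa,1,1,\dots)$ | No | $1$ |
| $(3,0,1,1,\dots)$ | No | $4/3$ |
| $(1,\kappa,\kappa,\dots)$ | No | $\kappa$ |
| $(0,1,1,\dots)$ | No | $\infty$ |

The second row shows that distance from convexity does not determine the threshold. For these weights, $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$ cost $1$, while their midpoint costs $(1+\kappa)/2$. A convex function $h$ with $h\le\|\cdot\|_{w,*}\le\alpha h$ therefore requires $\alpha\ge(1+\kappa)/2$. Nevertheless, Theorem 3 gives the factor $1+\varepsilon$. In the third row the supremum is attained at $j=1$, $k=2$, so both indices in (5) are needed.

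Our results concern objective values for worst-case observation patterns. They do not conflict with the good recovery that Gu et al. (2017) observed on synthetic data and images. Under the assumptions of Corollary 1, they show that a polynomial-time guarantee better than (4) for non-descending weights must restrict the data.

We do not determine the threshold of WNNM-RPCA, for which Theorem 3 is only an upper bound. We also do not treat weight sequences without a positive finite limit.

## 5 Conclusion

For admissible weights, and under the UGC, the approximation threshold of WNNM-MC is the number $\gamma(w)$ in (5). The weighted proximal problem is tractable for all weights, but (2) can be approximated arbitrarily well only when no weight lies below the limit, unless P = NP. For the non-descending weights preferred in applications, ordinary NNM already has the best possible worst-case ratio.

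## 6 Appendix

We write $\bar w=\sup_iw_i$ and use $\circ$ for the entrywise product. We use the standard inequalities $|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_F$ and

$$\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_* \tag{6}$$

(Mirsky 1960). Convex programs are solved to the stated accuracy by the ellipsoid method (Grötschel et al. 1988), after eliminating linear equations exactly.

### 6.1 Proof of Theorem 1

*Proof* If $w_1>0$, then $\inf_kW_k/k>0$, while the numerator in (5) is at most $k\bar w$. Hence $\gamma(w)<\infty$, and Part 1 follows from Theorem 3.

For Part 2, choose $j\le k$ with

$$W_j+(k-j)w_\infty>\alpha W_k. \tag{7}$$

If $w_1=0$, take $j=0$ and $k=1$. Since $\alpha\ge1$, we have $j<k$. Let $0<\varepsilon<\min(1/2,w_\infty)$, and choose $r\ge k$ such that $w_i\ge w_\infty-\varepsilon$ for all $i>r$.

Take an instance of Theorem 2 with parameters $r,\varepsilon$. Form a block diagonal partial matrix from one fully observed block $nI_j$ and $k-j$ copies of the instance. All entries outside these blocks are observed zeros.

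In the YES case, some completion is within nuclear distance $k\varepsilon n$ of a matrix with exactly $k$ nonzero singular values, all equal to $n$. By (6),

$$\mathrm{OPT}\le n(W_k+k\bar w\varepsilon).$$

In the NO case, let $X$ be any completion. Its singular values are those of its blocks, so $\sigma_i(X)\ge n$ for $i\le j$. Removing the largest $r$ singular values removes at most $r$ from each block. Hence $\sum_{i>r}\sigma_i(X)\ge(k-j)(1-\varepsilon)n$, and

$$\mathrm{OPT}\ge n\bigl(W_j+(k-j)(w_\infty-\varepsilon)(1-\varepsilon)\bigr).$$

By (7), the second bound exceeds $\alpha$ times the first when $\varepsilon$ is small enough. Take $b$ to be a rational number slightly above the first bound. □

### 6.2 Proof of Corollary 1

*Proof* For non-descending weights, each ratio in (5) is at most $kw_\infty/(kw_1)$, with equality at $j=0$, $k=1$. Theorem 1 and (4) give Part 1. Part 2 is the case $\gamma(w)=\infty$.

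The numerator minus the denominator in (5) equals $\sum_{j<i\le k}(w_\infty-w_i)$. This is non-positive for all $j\le k$ exactly when every $w_i\ge w_\infty$. So this condition is equivalent to $\gamma(w)=1$, which gives Part 3. □

### 6.3 Proof of Theorem 2

We first state two tools. We then construct a system of sign constraints, prune it, and convert it into a partial matrix.

**Tools.** For $A\subseteq\mathbb Z_q^R$ and $l\in[R]$, the low-degree influence $\mathrm{Inf}^{\le d}_l(A)$ is the sum of $|\widehat{1_A}(\xi)|^2$ over the frequencies $\xi$ that have $\xi_l\ne0$ and at most $d$ nonzero coordinates. Fourier coefficients are taken with respect to the uniform probability measure $\mu$. Influences are invariant under translations of $A$, and Parseval's identity gives $\sum_l\mathrm{Inf}^{\le d}_l(A)\le d$.

**Lemma 1** (Dinur et al. 2009) *For every $q\ge3$ and $\beta>0$ there are $d$ and $\tau>0$, independent of $R$, with the following property. Suppose that $A,B\subseteq\mathbb Z_q^R$ have measure at least $\beta$, and that no $x\in A$ and $z\in B$ satisfy $z-x\in\{-1,0,1\}^R$. Then some coordinate $l$ has $\mathrm{Inf}^{\le d}_l(A)\ge\tau$ and $\mathrm{Inf}^{\le d}_l(B)\ge\tau$.*

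This is their Theorem 3.1 for the symmetric Markov operator $T$ on $\mathbb Z_q$ that adds a uniform element of $\{-1,0,1\}$. Its nontrivial eigenvalues $(1+2\cos(2\pi m/q))/3$ have modulus below one. The Gaussian lower bound in that theorem is therefore positive, whereas our hypothesis says $\langle1_A,T^{\otimes R}1_B\rangle=0$.

Call a finite subset of $\mathbb R^r$ *generic* if it has at least $r$ elements and any $r$ of them are linearly independent. Forster (2002, Theorem 4.1) proved that for each generic set there is an invertible matrix $M$ such that the unit vectors $\bar a=Ma/\|Ma\|$ satisfy $\mathbb E\,\bar a\bar a^T=I/r$, where $a$ is uniform in the set.

**Lemma 2** *For every $r$ there are an integer $K$ and a rule that partitions each generic subset of $\mathbb R^r$ into at most $K$ classes, with the following property. Any two generic sets have classes $A'$ and $B'$, each containing at least a $1/(4Kr^2)$ fraction of its set, such that $\langle a,b\rangle$ has a constant nonzero sign on $A'\times B'$.*

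What we need is that each partition depends only on its own set.

*Proof* Fix a partition of the unit sphere into $K$ cells of diameter at most $1/(4r)$. For each generic set fix a matrix from Forster's theorem, and classify $a$ by the cell containing $\bar a$.

Consider two sets with matrices $M$ and $M'$. Let $G$ be the positive multiple of $M^{-T}M'^{-1}$ with spectral norm one. Then $\langle a,b\rangle$ and $\bar a^TG\bar b$ have the same sign. For independent uniform $a$ and $b$,

$$\mathbb E(\bar a^TG\bar b)^2=\|G\|_F^2/r^2\ge1/r^2.$$

Since $|\bar a^TG\bar b|\le1$, the event $|\bar a^TG\bar b|>1/(2r)$ has probability at least $3/(4r^2)$. On each side, the classes of relative size below $1/(4Kr^2)$ have total probability at most $1/(4r^2)$. So the event occurs for some pair whose two classes are both large. Moving $a$ and $b$ within these classes changes $\bar a^TG\bar b$ by at most $1/(2r)$, which preserves its sign. □

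**The sign constraints.** A *sign system* is a pair of possibly overlapping sets $\Omega_+,\Omega_-\subseteq[n]^2$. We use two properties of such a system.

- It is *$\eta$-consistent* if there are $s,s'\in\{\pm1\}^n$ and a set of at most $\eta n$ exceptional rows such that $s_is'_j=\pm1$ whenever $(i,j)\in\Omega_\pm$ and $i$ is not exceptional.
- It is *$(r,\delta)$-resistant* if, for all $A,B\subseteq[n]$ with $|A|+|B|\ge(1+\delta)n$, no real matrix of rank at most $r$ is positive on $\Omega_+\cap(A\times B)$ and negative on $\Omega_-\cap(A\times B)$.

**Lemma 3** *For every $r\ge1$ and $\delta,\eta\in(0,1)$ there is a $\zeta>0$ such that, for each fixed $R$, a polynomial-time map takes YES games of the UGC to $\eta$-consistent systems and NO games to $(r,\delta)$-resistant systems.*

*Proof* Take $K$ from Lemma 2 and an even integer $q\ge\max(8/\eta,2r/\delta)$. Take $d,\tau$ from Lemma 1 with $\beta=\delta/(8Kr^2)$, and choose

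$$\zeta<\min\left\{\frac\eta2,\ \frac\delta2\Bigl(\frac{\tau}{Kd}\Bigr)^2\right\}. \tag{8}$$

Rows and columns are both indexed by $\mathcal E\times\mathbb Z_q^R$, so $n=|\mathcal E|q^R$. If the edge $e$ has endpoints $u(e)\in\mathcal U$ and $v(e)\in\mathcal V$, then row $(e,x)$ has *type* $(u(e),x)$ and column $(e,y)$ has type $(v(e),y)$.

A row of type $(u,x)$ and a column of type $(v,y)$ form a pair in $\Omega_+$ if some edge $e$ from $u$ to $v$ satisfies

$$y_{\pi_e(l)}-x_l\in h+\{-1,0,1\}\quad\text{for all }l\in[R] \tag{9}$$

with $h=0$. They form a pair in $\Omega_-$ if some such edge satisfies (9) with $h=q/2$.

*YES case.* Let $\Lambda$ be the promised labeling. Let $\chi:\mathbb Z_q\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,q/2-1\}$, so that $\chi(z+q/2)=-\chi(z)$. Give a row of type $(u,x)$ the sign $\chi(x_{\Lambda(u)})$, and a column of type $(v,y)$ the sign $\chi(y_{\Lambda(v)})$.

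Declare a row exceptional if some edge at $u$ is unsatisfied, or if $\chi$ is not constant on $x_{\Lambda(u)}+\{-1,0,1\}$. Since the degrees in $\mathcal U$ are equal, at most a $\zeta+4/q\le\eta$ fraction of rows is exceptional. For any other row, (9) at $l=\Lambda(u)$ shows that the row and column signs agree when $h=0$ and differ when $h=q/2$. The system is therefore $\eta$-consistent.

*NO case.* Suppose that sets $A,B$ and a matrix with entries $\langle a_i,b_j\rangle$, where $a_i,b_j\in\mathbb R^r$, violate resistance. The sign conditions are finitely many strict inequalities. After a small perturbation we may assume that the $a_i$ are distinct and form a generic set, and likewise the $b_j$.

Let $A_u$ be the set of $x$ for which $A$ contains a row of type $(u,x)$, and choose one such row to represent each $x\in A_u$. Define $B_v$ and its representatives in the same way. Then

$$\mathbb E_{e}\min\{\mu(A_{u(e)}),\mu(B_{v(e)})\}\ \ge\ \mathbb E_e\bigl[\mu(A_{u(e)})+\mu(B_{v(e)})\bigr]-1\ \ge\ \frac{|A|+|B|}{n}-1\ \ge\ \delta.$$

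Call a vertex *heavy* if its set has measure at least $\delta/2$. It follows that at least a $\delta/2$ fraction of the edges join two heavy vertices.

The set of a heavy vertex has at least $r$ elements, so we can partition it by applying Lemma 2 to the vectors of its representatives. Give the vertex the list of all coordinates $l$ for which some class has $\mathrm{Inf}_l^{\le d}\ge\tau$. Each list has at most $Kd/\tau$ elements.

Let $e$ join heavy vertices $u$ and $v$. Lemma 2 gives classes $A'\subseteq A_u$ and $B'\subseteq B_v$, of measure at least $\beta$, between which all inner products have the same sign. Put $h=0$ if that sign is negative and $h=q/2$ if it is positive. Then no $x\in A'$ and $y\in B'$ satisfy (9) for $e$.

Apply Lemma 1 to $A'$ and the set $\{(y_{\pi_e(l)}-h)_{l\in[R]}:y\in B'\}$. It gives a coordinate $l$ in the list of $u$ such that $\pi_e(l)$ is in the list of $v$.

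Now label each vertex independently by a uniform element of its list, or arbitrarily if it has none. The expected fraction of satisfied edges is at least $(\delta/2)(\tau/(Kd))^2$. By (8) this exceeds $\zeta$, a contradiction. □

**Pruning.** We use the factorization norm, also called the max-norm (Srebro and Shraibman 2005),

$$\|A\|_{\rm fac}=\min_{A=PQ^T}\ \max_i\|P_i\|\cdot\max_j\|Q_j\|,$$

where $P_i$ and $Q_j$ are the rows of the factors. It is a norm and bounds every $|A_{ij}|$. Recall also that $\|B\|_*=\min_{B=PQ^T}\|P\|_F\|Q\|_F$. Taking tensor products of the rows of two factorizations gives

$$\|A\circ B\|_{\rm fac}\le\|A\|_{\rm fac}\|B\|_{\rm fac},\qquad\|A\circ B\|_*\le\|A\|_{\rm fac}\|B\|_*. \tag{10}$$

**Lemma 4** *Fix a rational $\delta\in(0,1)$. There is a polynomial-time procedure that, given a sign system, either fails or returns sets $I,J\subseteq[n]$ of size at least $(1-\delta)n$ for which some matrix $C$ satisfies*

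$$\|C\|_{\rm fac}\le16/\delta,\qquad C_{ij}=\pm1\ \text{ on }\ \Omega_\pm\cap(I\times J).$$

*In particular, $\Omega_+$ and $\Omega_-$ are disjoint on $I\times J$. The procedure does not fail on $(\delta/16)^2$-consistent systems.*

*Proof* Consider the following convex program in two $n\times n$ matrices:

$$\min_{S,H}\ \max\Bigl\{\|S\|_*,\ \frac{16}{\delta}\|H\|_*\Bigr\}\quad\text{s.t.}\quad S_{ij}=\pm(1-H_{ij})\ \text{ for }(i,j)\in\Omega_\pm. \tag{11}$$

Suppose the system is $(\delta/16)^2$-consistent. Let $H$ be one on the exceptional rows and zero elsewhere, and let $S$ be $ss'^T$ with those rows set to zero. This pair is feasible. Both matrices have rank at most one, so $\|S\|_*\le n$ and $\|H\|_*\le\delta n/16$. Thus (11) has value at most $n$.

The procedure solves (11) to additive accuracy $n/2$. It fails unless it obtains an exactly feasible rational pair whose value it can certify to be at most $2n$. By the previous paragraph, it does not fail on consistent systems.

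Given such a pair, use the SVD to write $S=PQ^T$ and $H=P'Q'^T$, with $\|P\|_F^2=\|Q\|_F^2=\|S\|_*$ and $\|P'\|_F^2=\|Q'\|_F^2=\|H\|_*$. Give row $i$ the score

$$\rho_i=\frac\delta{16}\|P_i\|^2+\|P'_i\|^2.$$

The scores sum to at most $\delta n/4$. They are the diagonal entries of $\frac\delta{16}(SS^T)^{1/2}+(HH^T)^{1/2}$, so we can compute them within $1/8$ in polynomial time.

Discard the rows whose computed score exceeds $3/8$. Each of them has $\rho_i>1/4$, so at most $\delta n$ rows are discarded. Each retained row has $\rho_i\le1/2$. Treat the columns in the same way using $Q$ and $Q'$, and let $I,J$ be the retained sets.

Restricted to $I\times J$, the matrices satisfy $\|S\|_{\rm fac}\le8/\delta$ and $\|H\|_{\rm fac}\le1/2$. On $I\times J$ define

$$C=S+S\circ H+S\circ H\circ H+\cdots,$$

and extend $C$ by zeros. By (10), the series converges and $\|C\|_{\rm fac}\le16/\delta$. On $I\times J$ its entries are $S_{ij}/(1-H_{ij})$, which equal $\pm1$ on $\Omega_\pm$. □

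*Proof of Theorem 2* Decreasing $\varepsilon$ if necessary, assume it is rational. Put $\delta=\varepsilon/3$ and $\eta=(\varepsilon\delta/17)^2$. Apply Lemma 3 to a unique game and then Lemma 4 to the resulting system.

If the procedure fails, the game is not a YES game. We then output a fixed, fully observed Hadamard matrix of order $m\ge\max(4,2r)$. It is a NO instance, since $(m-r)\sqrt m\ge m$. Otherwise we output the $n\times n$ partial matrix with $Y_{ij}=\pm1$ on $\Omega_\pm\cap(I\times J)$ and no other observations.

*YES case.* Let $H^\circ$ be the indicator matrix of the exceptional rows, and put

$$X=ss'^T+(C-ss'^T)\circ H^\circ.$$

This matrix equals $C$ on the exceptional rows and $ss'^T$ on the others, so it is a completion. By (10),

$$\|X-ss'^T\|_*\le(16/\delta+1)\sqrt\eta\,n\le\varepsilon n.$$

*NO case.* Let $X$ be any completion, and let $L$ be its SVD truncated to $r$ terms. Consider the bipartite graph between $I$ and $J$ whose edges are the observed entries with $Y_{ij}L_{ij}\le0$.

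This graph has a matching $\mathcal M$ of size at least $(1-3\delta)n$. Otherwise, by König's theorem, it would have a vertex cover of size less than $(1-3\delta)n$. Removing the cover from $I$ and $J$ would leave sets $A,B$ with $|A|+|B|>(1+\delta)n$ on which $L$ has all the prescribed signs, contradicting resistance.

Let $Z$ agree with $Y$ on $\mathcal M$ and vanish elsewhere. Its spectral norm is one, so

$$\sum_{i>r}\sigma_i(X)=\|X-L\|_*\ge\langle Z,X-L\rangle=\sum_{(i,j)\in\mathcal M}(1-Y_{ij}L_{ij})\ge|\mathcal M|\ge(1-\varepsilon)n.\qquad\square$$

### 6.4 Proof of Theorem 3

We use the normalization and notation of Sect. 3.3.

**Lemma 5** *For fixed $\theta$, Algorithm 1 can be implemented in polynomial time so that the following holds. For every $X^\circ\in\mathcal A$ with $g(X^\circ)\le1-\theta$, some recorded matrix $X\in\mathcal A$ satisfies*

$$g(X)\le1,\qquad\sigma_i(X)\le\sigma_i(X^\circ)+7\theta\quad\text{for all }i. \tag{12}$$

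*Proof* If $Z_{\mathcal K}$ is the point of least Frobenius norm in a closed convex set $\mathcal K$, then

$$\|Z-Z_{\mathcal K}\|_F^2\le\|Z\|_F^2-\|Z_{\mathcal K}\|_F^2\qquad(Z\in\mathcal K). \tag{13}$$

Step 1 therefore only requires minimizing $\|Z\|_F^2$ over $\mathcal K$ to accuracy $\theta^2$. In Step 2, the bound $\|X\|_*\le1$ gives

$$\sum_{i>p}\sigma_i(X)^2\le\sigma_{p+1}(X)\le1/p\le\theta^2.$$

The leading singular vectors, padded with zero columns if needed, thus give error at most $\theta$. The remaining allowance permits rational approximations to them.

Follow a branch that always chooses $M$ within distance $\theta$ of $U^TX^\circ V$. Its sets $\mathcal K_0\supseteq\dots\supseteq\mathcal K_p$ contain $X^\circ$, which satisfies each of their defining inequalities with slack at least $\theta$. Each of these sets lies in the Frobenius unit ball and contains a ball of inverse polynomial radius relative to $\mathcal A$. The ellipsoid method therefore performs Step 1 on this branch within a polynomial time bound. We impose the same bound on all other branches. The tree has constant size, so the total time is polynomial.

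Write $Z_t=Z_{\mathcal K_t}$. By (13),

$$\sum_{t<p}\|Z_{t+1}-Z_t\|_F^2\le\|Z_p\|_F^2\le1,$$

so some $t<p$ has $\|Z_{t+1}-Z_t\|_F\le\theta$. Let $X,U,V,M$ be the matrices used at that depth. Then $\|X-Z_{t+1}\|_F\le2\theta$. Comparing both matrices with $M$ gives $\|U^T(Z_{t+1}-X^\circ)V\|_F\le3\theta$. Together with Step 2, these bounds yield

$$\|X-UU^TX^\circ VV^T\|_F\le2\theta+2\theta+3\theta=7\theta.$$

Multiplication by matrices of spectral norm at most one increases no singular value, so (12) follows. □

*Proof of Theorem 3* Put $c=\inf_kW_k/k\in(0,1]$. Summation by parts gives $\|X\|_{w,*}=\sum_kW_k(\sigma_k(X)-\sigma_{k+1}(X))\ge c\|X\|_*$. Hence

$$c\,g\le F\le\bar w\,g. \tag{14}$$

In particular, $F$ has a minimizer $X^\circ$ on $\mathcal A$. If the data are zero we return the zero matrix, so assume $g_0=\min_{\mathcal A}g>0$.

Let $\eta\in(0,1)$. Choose $r\ge1$ with $|w_i-1|\le\eta$ for all $i>r$, and take $\theta\le\eta/(9r\bar w)$.

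By (14), $g_0\le g(X^\circ)\le\bar wg_0/c$. Convex programming estimates $g_0$ within a factor of two. Both problems are homogeneous in the data, so a geometric grid of constantly many scale factors contains one for which

$$1-2\theta\le g(X^\circ)\le1-\theta.$$

Work at that scale, and let $X$ be the matrix from Lemma 5.

Put $y_i=\sigma_i(X^\circ)$ and $x_i=\min\{\sigma_i(X),y_i\}$. Both sequences are non-increasing, and $0\le\sigma_i(X)-x_i\le7\theta$. Splitting the sum at $r$ and using $\|X\|_*\le1$, we obtain

$$\begin{aligned}F(X)&=g(X)+\sum_i(w_i-1)\sigma_i(X)\\&\le g(X^\circ)+2\theta+\sum_i(w_i-1)x_i+7r\bar w\theta+\eta\\&\le\ell(X^\circ)+\sum_i(w_ix_i+y_i-x_i)+2\eta.\end{aligned}$$

For $t>0$, let $j(t)$ count the $x_i$ that exceed $t$, and let $k(t)$ count the $y_i$ that exceed $t$. Then $j(t)\le k(t)$, and (5) gives

$$\sum_i(w_ix_i+y_i-x_i)=\int_0^\infty\bigl(W_{j(t)}+k(t)-j(t)\bigr)\,dt\le\gamma(w)\int_0^\infty W_{k(t)}\,dt=\gamma(w)\|X^\circ\|_{w,*}.$$

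Since $\gamma(w)\ge1$ and $F(X^\circ)\ge c(1-2\theta)\ge c/2$, it follows that

$$F(X)\le\bigl(\gamma(w)+4\eta/c\bigr)F(X^\circ).$$

Take $\eta\le c\varepsilon/8$, undo the scalings, and return the best candidate. For the computation, the coefficient of $\ell$ can be replaced by a nearby rational number, and $w$ by a uniformly close, eventually constant rational sequence. By (14), these replacements and the numerical evaluation of $F$ cause an arbitrarily small relative error, which the remaining $\varepsilon/2$ absorbs. □

### 6.5 Proof of Corollary 2

*Proof* By scaling, assume $\varepsilon_0=1$. Fix an integer $N\ge3$. Take an instance of Theorem 2 with $r=N$ and $\varepsilon=1/N$, and multiply its entries by $N/n$.

The function $\log(1+t)$ is 1-Lipschitz for $t\ge0$. In the YES case, (6) therefore gives a completion with $\Phi(X)\le\log(1+N)+1$.

In the NO case, let $X$ be any completion. If $\sigma_N(X)>1$, then $\Phi(X)\ge N\log2$. Otherwise, since $\log(1+t)\ge t\log2$ on $[0,1]$,

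$$\Phi(X)\ge\log2\sum_{i>N}\sigma_i(X)\ge(N-1)\log2.$$

The ratio between the NO and YES bounds tends to infinity with $N$. □
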